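# A short regret proof for armed bandits with shared information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the UCB-SI algorithms, which He, Chen, Wang and Liu designed to learn a sponsored search auction from clicks. Their main theorem bounds the regret of UCB-SI2 by $O(T^{2/3}(d\ln T)^{1/3})$, where $d$ bounds the pseudo dimension of the rewards in each cluster of arms. Its proof counts two kinds of bad pulls, tunes a radius around the best arms, and imports a uniform convergence theorem based on covering numbers. We give a proof without these steps. One chain of inequalities bounds the loss of a round, and the deviation bound it needs is proved directly by rounding rewards to random bits. For the same algorithm and $K$ clusters, the proof gives the stronger bound $O(\sqrt{KdT\ln T})$. It also recovers the finite-arm theorem for UCB-SI1.

**Keywords:** Armed bandit problem; Shared information; Pseudo dimension

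## 1. Introduction

A search engine that auctions advertising slots has to learn while it sells. Its revenue depends on how often the ads are clicked, and it can measure this only for ads that it displays. Choosing the parameters of the auction is therefore a bandit problem.

He et al. [1] modeled this task as the armed bandit problem with shared information (AB-SI). The arms fall into $K$ clusters, and one observation from a cluster can be used to evaluate all of its arms. Their UCB-SI algorithm selects a cluster by an upper confidence bound and pulls the empirically best arm in it. Their main result [1, Theorem 2] allows infinitely many arms and rewards that are neither continuous nor convex. It states that the regret is $O(T^{2/3}(d\ln T)^{1/3})$ if every cluster has pseudo dimension at most $d$.

We prove this theorem in two steps. First, whenever the estimates are accurate, the loss of a round is at most twice the confidence value of the selected cluster. Second, comparing each reward with a uniform random threshold produces bits with the correct means, and the pseudo dimension directly limits the number of bit patterns. This shows that the estimates are accurate, with no need to approximate the reward class by a finite cover.

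The proof of the main theorem takes for granted only the inequalities of Jensen, Markov and Cauchy–Schwarz. It is stronger than the original in three respects:

- The rate in $T$ is $\sqrt{T\ln T}$.
- Several clusters may be optimal.
- It covers both the confidence value in the statement of [1, Theorem 2] and the different one used in its proof.

### 1.1. Related work

The related studies form two groups. The first concerns optimistic bandit algorithms. The closest work is [1], which contains the only earlier proof of the theorem that we know of and adapts the pull-counting analysis of UCB1 [2]. In [3], an optimistic rule allocates samples among function classes for model selection. In [4–6], UCB is analyzed for finitely many arms with side observations. In particular, [5] uses a layering argument to improve a $T^{2/3}$ rate to $\sqrt T$, up to logarithms. In [7], the minimax regret for finite clusters is determined, with an upper bound from mirror descent. The bounds in [4–7] depend on the number of arms, which may be infinite here. Our Lemma 1 applies the standard method of summing confidence widths, as presented in [8,9].

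The second group concerns uniform convergence. The second sample and the swapping argument in Lemma 3 come from Vapnik and Chervonenkis [10], and bounding a finite maximum through exponential moments is also standard [11]. Lemma 2 is a weak form of the Sauer–Shelah lemma [10,12,13], with its usual induction. Random thresholds are used by Pollard [14] and Haussler [15] to bound covering numbers, whereas we apply them to the sample averages themselves. We claim none of these devices as new. Our contribution is to combine them into a short, complete proof of the theorem.

## 2. Motivations

In a generalized second price auction with fixed bids, a quality score function determines both the list of displayed ads and their prices per click. The user sees only the list. The clicks on that list therefore tell the search engine what it would have earned under every score function producing the same list. These functions form a cluster.

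This structure suggests two sources of regret: selecting the wrong cluster, and selecting the wrong arm inside a cluster. They are analyzed separately in [1]. However, all arms of a cluster have the same confidence value, so the pulled arm maximizes empirical reward plus confidence value over the *whole* arm space. A single comparison then controls both sources of regret.

## 3. The online learning framework

This section recalls the problem and the algorithm of [1] and fixes notation.

### 3.1. The AB-SI problem

The arm space $\mathcal F$ is partitioned into nonempty clusters $\mathcal F_1,\dots,\mathcal F_K$. Pulling $f\in\mathcal F_k$ reveals a fresh observation $Y\sim P_k$ and earns $r_k(f,Y)$. The function $r_k$ is known and the distribution $P_k$ is not. Rewards lie in $[0,1]$, the normalization implicit in the proofs of [1]. As usual, suprema over arms and the choices of the algorithm are taken to be measurable.

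Write $R(f)=E\,r_k(f,Y)$ and $R^*=\sup_{f\in\mathcal F}R(f)$. If $f_t$ is the arm pulled at round $t$, the *loss* of that round is $R^*-R(f_t)\in[0,1]$, and

$$\mathrm{Regret}=E\sum_{t=1}^T\bigl(R^*-R(f_t)\bigr).$$

We assume $T>K$, since otherwise the regret is at most $K$.

We may draw independent sequences $Y_{k,1},Y_{k,2},\dots$, each i.i.d. from $P_k$, in advance and reveal $Y_{k,i}$ at the $i$th visit to cluster $k$. This leaves the law of the process unchanged. For $f\in\mathcal F_k$, define

$$\hat R(f,n)=\frac1n\sum_{i=1}^n r_k(f,Y_{k,i}),\qquad D_{k,n}=\sup_{f\in\mathcal F_k}\bigl|\hat R(f,n)-R(f)\bigr|.$$

### 3.2. The UCB-SI algorithm

Let $L_k(t)$ be the number of visits to cluster $k$ before round $t$. We write the confidence value as

$$\eta_{k,t}=\sqrt{\beta_t/L_k(t)},$$

where the $\beta_t$ are fixed positive numbers.

> **Algorithm 1** (UCB-SI [1]).
>
> In the first $K$ rounds, pull one arm from each cluster. At each round $t=K+1,\dots,T$:
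>
> 1. For each $k$, find $\hat f_{k,t}\in\mathcal F_k$ maximizing $\hat R(f,L_k(t))$.
> 2. Select $k_t$ maximizing $\hat R(\hat f_{k,t},L_k(t))+\eta_{k,t}$.
> 3. Pull $f_t=\hat f_{k_t,t}$.

Ties are broken arbitrarily. UCB-SI1 uses $\beta_t=2\ln t+\frac12\ln N$, where $N$ is the cluster size. For UCB-SI2, the statement of [1, Theorem 2] has $\eta_{k,t}=6\sqrt{2d\ln T/L_k(t)}$, while its proof uses $16\sqrt{2d\ln t/L_k(t)}$. These correspond to $\beta_t=72d\ln T$ and $\beta_t=512d\ln t$.

## 4. Regret analysis

We treat finite arm spaces first and then the general case. Lemma 1 contains all the reasoning about the algorithm and serves both cases. We use the gaps

$$\Delta_k=\inf_{f\in\mathcal F_k}\bigl(R^*-R(f)\bigr),\qquad \delta_k=\inf\{R^*-R(f):f\in\mathcal F_k,\ R(f)<R^*\},$$

with $\inf\emptyset=\infty$. Note that $\delta_k=\Delta_k$ whenever $\Delta_k>0$.

### 4.1. Finite arm space

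In this subsection every cluster has $N$ arms, so every $\delta_k$ is positive.

**Theorem 1 (Regret bound for UCB-SI1).** *The UCB-SI1 algorithm satisfies*

$$\mathrm{Regret}\le K+2+(32\ln T+8\ln N)\sum_{k=1}^K\frac1{\delta_k}.$$

*Its regret is therefore $O(K\ln T+N\ln T)$, with a constant depending on the gaps as in [1].*

The theorem rests on the following lemma, which holds for any arm space.

**Lemma 1.** *Suppose that for all $K<t\le T$ we have $\beta_t\le\beta$ and*

$$P\Bigl(D_{k,n}>\sqrt{\beta_t/n}\Bigr)\le 2t^{-4}\qquad(1\le k\le K,\ 1\le n<t).\tag{1}$$

*Let $A\subseteq\{1,\dots,K\}$ contain every $k$ with $\delta_k=0$. Then*

$$\mathrm{Regret}\le K+2+4\sqrt{\beta|A|T}+16\beta\sum_{k\notin A}\frac1{\delta_k}.$$

**Proof.** Call round $t$ *good* if $t>K$ and $D_{k,n}\le\sqrt{\beta_t/n}$ for all $k$ and all $n<t$. For $t>K$ there are fewer than $t^2$ such pairs $(k,n)$. By (1), the rounds that are not good have expected total loss at most $K+\sum_{t\ge2}2t^{-2}\le K+2$.

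In a good round, every $k$ and every $f\in\mathcal F_k$ satisfy

$$R(f)\ \le\ \hat R(f,L_k(t))+\eta_{k,t}\ \le\ \hat R(f_t,L_{k_t}(t))+\eta_{k_t,t}\ \le\ R(f_t)+2\eta_{k_t,t}.\tag{2}$$

The middle inequality is the selection rule, and the other two hold because the round is good. Hence the loss is at most $2\sqrt{\beta/L_{k_t}(t)}$.

Let $m_k$ be the number of good rounds that select cluster $k$ and have positive loss, and let $S_k$ be their total loss. The values of $L_k(t)$ in these rounds are distinct positive integers, so

$$S_k\le\sum_{j=1}^{m_k}2\sqrt{\beta/j}\le4\sqrt{\beta m_k}.\tag{3}$$

Since $\sum_km_k\le T$, Cauchy–Schwarz gives $\sum_{k\in A}S_k\le4\sqrt{\beta|A|T}$. For $k\notin A$, substituting $m_k\le S_k/\delta_k$ in (3) gives $S_k\le16\beta/\delta_k$. □

**Proof of Theorem 1.** Hoeffding's inequality [16] states that an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. The probability in (1) is thus at most $2Ne^{-2\beta_t}=2t^{-4}$. Lemma 1 with $A=\emptyset$ and $\beta=\beta_T$ gives the displayed bound. This bound is $O(K\ln T)$ when $T\ge N$. When $T<N$, the regret is less than $N$. □

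### 4.2. Continuous arm space

We now prove the main theorem. A set $V\subseteq\{0,1\}^m$ *shatters* a set of coordinates if every binary pattern on those coordinates occurs in some vector of $V$. The reward class of cluster $k$ has *pseudo dimension at most $d$* if, for all $m$, all observations $y_1,\dots,y_m$ and all real $u_1,\dots,u_m$, the set

$$\Bigl\{\bigl(\mathbf 1[r_k(f,y_i)>u_i]\bigr)_{i\le m}:f\in\mathcal F_k\Bigr\}\tag{4}$$

shatters no set of $d+1$ coordinates.

**Theorem 2 (Regret bound for UCB-SI2).** *Let the reward class of every cluster have pseudo dimension at most $d$, where $d\ge1$ is an integer. Suppose that $12d\ln t\le\beta_t\le cd\ln T$ for a constant $c$ and all $K<t\le T$. Then*

$$\mathrm{Regret}\le K+2+4\sqrt{cKdT\ln T}.\tag{5}$$

*If $K_0$ denotes the number of clusters with $\Delta_k=0$, then also*

$$\mathrm{Regret}\le K+2+4\sqrt{cK_0dT\ln T}+16cd\ln T\sum_{k:\Delta_k>0}\frac1{\Delta_k}.\tag{6}$$

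*In particular, both versions of UCB-SI2 ($c=72$ and $c=512$) have regret $O(T^{2/3}(d\ln T)^{1/3})$.*

Only condition (1) remains to be checked. The next lemma counts the patterns in (4), and the one after it turns the count into a deviation bound.

**Lemma 2 (Sauer–Shelah).** *For integers $m,d\ge0$, if $V\subseteq\{0,1\}^m$ shatters no set of $d+1$ coordinates, then $|V|\le(m+1)^d$.*

**Proof.** If $m=0$ or $d=0$, then $|V|\le1$. Otherwise let $V_b=\{w:(w,b)\in V\}$ for $b=0,1$. The union $V_0\cup V_1$ shatters no $d+1$ coordinates. The intersection $V_0\cap V_1$ shatters no $d$ coordinates, since $V$ would shatter them together with the last one. By induction on $m$,

$$|V|=|V_0\cup V_1|+|V_0\cap V_1|\le m^d+m^{d-1}\le(m+1)^d.\qquad\square$$

**Lemma 3.** *If the reward class of cluster $k$ has pseudo dimension at most $d$, then for all $n\ge1$ and $\varepsilon>0$,*

$$P(D_{k,n}>\varepsilon)\le2(2n+1)^de^{-n\varepsilon^2/2}.$$

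**Proof.** Write $Y_i=Y_{k,i}$. Let $U_1,\dots,U_{2n}$ be uniform on $[0,1]$ and let $\sigma_1,\dots,\sigma_n$ be uniform signs, all independent of each other and of the observations. Define

$$B_i(f)=\mathbf 1[r_k(f,Y_i)>U_i]\quad(i\le2n),\qquad v_i(f)=B_i(f)-B_{n+i}(f)\quad(i\le n).$$

Since $P(r>U_i)=r$ for each $r\in[0,1]$,

$$E\Bigl[\sum_{i=1}^n v_i(f)\Bigm|Y_1,\dots,Y_n\Bigr]=n\bigl(\hat R(f,n)-R(f)\bigr).$$

The function $\cosh$ is even and convex, so Jensen's inequality gives

$$E\cosh(\varepsilon nD_{k,n})\le E\sup_{f\in\mathcal F_k}\cosh\Bigl(\varepsilon\sum_iv_i(f)\Bigr)=E\sup_{f\in\mathcal F_k}\cosh\Bigl(\varepsilon\sum_i\sigma_iv_i(f)\Bigr).\tag{7}$$

The equality holds because swapping $(Y_i,U_i)$ with $(Y_{n+i},U_{n+i})$ preserves the joint law and negates $v_i(f)$ for all $f$ at once.

Now fix all the $Y_i$ and $U_i$. The vectors $B(f)$ form a set of type (4) with $m=2n$. By Lemma 2, $v(f)$ therefore takes at most $(2n+1)^d$ values. Each value $v\in\{-1,0,1\}^n$ satisfies

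$$E_\sigma\cosh\Bigl(\varepsilon\sum_i\sigma_iv_i\Bigr)=\prod_i\cosh(\varepsilon v_i)\le e^{n\varepsilon^2/2},$$

because $\cosh x\le e^{x^2/2}$. Bounding the last supremum in (7) by the sum over these values yields

$$E\cosh(\varepsilon nD_{k,n})\le(2n+1)^de^{n\varepsilon^2/2}.$$

If $D_{k,n}>\varepsilon$, then $\cosh(\varepsilon nD_{k,n})\ge\frac12e^{n\varepsilon^2}$. Markov's inequality finishes the proof. □

**Proof of Theorem 2.** For $n<t$ we have $2n+1\le t^2$. By Lemma 3, the probability in (1) is at most

$$2t^{2d}e^{-\beta_t/2}\le2t^{-4d}\le2t^{-4}.$$

Apply Lemma 1 with $\beta=cd\ln T$. The choice $A=\{1,\dots,K\}$ gives (5), and $A=\{k:\Delta_k=0\}$ gives (6).

For the last assertion, if $d\ln T\le T$ then $\sqrt{dT\ln T}\le T^{2/3}(d\ln T)^{1/3}$. Otherwise $\mathrm{Regret}\le T\le T^{2/3}(d\ln T)^{1/3}$. □

## 5. Comparison with the earlier analysis

We first compare the conclusions. The argument in [1] divides by the gaps of all clusters but one, so it treats the case $K_0=1$. It obtains a gap-dependent term $O(Kd\ln T)$ and a leading term $O(T^{2/3}(d\ln T)^{1/3})$ whose coefficient is free of $K$ and the gaps. Bound (6) keeps both features and lowers the leading term. For the stated algorithm and $K_0=1$, it gives

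$$\mathrm{Regret}\le K+2+34\sqrt{dT\ln T}+1152\,d\ln T\sum_{k:\Delta_k>0}\frac1{\Delta_k}.$$

We next compare the proofs.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Loss from a wrong cluster | Pull count through a triple sum | Inequalities (2) and (3) |
| Loss inside a cluster | Second pull count outside a ball of radius $\gamma$ | The same two inequalities |
| Combining the losses | Regret decomposition and tuning of $\gamma$ | Sum over clusters |
| Concentration | Chernoff's bound and a cited covering-number inequality [17, Theorem 29.1] | One exponential moment (Lemma 3) |
| Use of pseudo dimension | Imported bound on covering numbers | Count of bit patterns (Lemma 2) |

One could shorten [1] by summing confidence widths as in [8,9] while still citing the covering-number results. Written out in full, that route needs the symmetrization, random thresholds and pattern counting used here. It also needs a packing argument and an approximation step, both of which Lemma 3 removes.

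## 6. Conclusion and future work

We have given a self-contained proof of the regret theorem for UCB-SI2, which also improves its rate to $O(\sqrt{KdT\ln T})$ without changing the algorithm. The same regret lemma yields the finite-arm theorem for UCB-SI1.

Two questions are not addressed here. The first is whether a smaller confidence value can remove the factor $\sqrt{\ln T}$ by an equally elementary argument. The second is how much can be gained when different ad lists share information through the ads they have in common.

## References

[1] D. He, W. Chen, L. Wang, T.-Y. Liu, Online learning for auction mechanism in bandit setting, Decision Support Systems 56 (2013) 379–386.

[2] P. Auer, N. Cesa-Bianchi, P. Fischer, Finite-time analysis of the multiarmed bandit problem, Machine Learning 47 (2002) 235–256.

[3] A. Agarwal, P.L. Bartlett, J.C. Duchi, Oracle inequalities for computationally adaptive model selection, arXiv:1208.0129, 2012.

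[4] S. Caron, B. Kveton, M. Lelarge, S. Bhagat, Leveraging side observations in stochastic bandits, Uncertainty in Artificial Intelligence, 2012, arXiv:1210.4839.

[5] T. Lykouris, É. Tardos, D. Wali, Feedback graph regret bounds for Thompson Sampling and UCB, Algorithmic Learning Theory, 2020, pp. 592–614.

[6] N.A. Mehta, An improved regret analysis for UCB-N and TS-N, arXiv:2305.04093, 2023.

[7] H. Chen, Y. He, C. Zhang, On interpolating experts and multi-armed bandits, arXiv:2307.07264, 2023.

[8] D. Russo, B. Van Roy, Learning to optimize via posterior sampling, Mathematics of Operations Research 39 (2014) 1221–1243.

[9] A. Slivkins, Introduction to multi-armed bandits, Foundations and Trends in Machine Learning 12 (2019) 1–286.

[10] V.N. Vapnik, A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory of Probability and Its Applications 16 (1971) 264–280.

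[11] L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation, Springer, 2001.

[12] N. Sauer, On the density of families of sets, Journal of Combinatorial Theory, Series A 13 (1972) 145–147.

[13] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, Pacific Journal of Mathematics 41 (1972) 247–261.

[14] D. Pollard, Convergence of Stochastic Processes, Springer, 1984.

[15] D. Haussler, Decision theoretic generalizations of the PAC model for neural net and other learning applications, Information and Computation 100 (1992) 78–150.

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[17] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.
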